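# Guaranteed Accuracy of Sequential Regression Estimation under Arbitrarily Dependent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of $d$ variables with Hölder smoothness $\beta$ is estimated at a point. The noises satisfy the conditional covariance bound of Politis and Vasiliev with a summable envelope, and the regressors are otherwise arbitrary. A plan must stop by the first time at which the observed regressors, had they been fixed in advance, would give a root mean square error of order $\varepsilon$. We prove that the best accuracy such plans can guarantee has exact order $\varepsilon^{1/\kappa}$ as $\varepsilon\to0$, where
$$\kappa=\min\Big\{\max(\beta,1),\ 2+\Big\lfloor \frac{d-1}{2\beta}\Big\rfloor\Big\}.$$
The only excluded cases are integers $\beta$ with $(d-1)/(2\beta)\in\{1,\dots,\beta-2\}$, for which the lower bound is proved with $\kappa-1$ in place of $\kappa$. The upper bound is attained by a stopped Nadaraya–Watson estimator or by a weighted least squares estimator, depending on $\beta$ and $d$. Apart from finitely many $\beta$ in each dimension, the lower bound already holds for independent Gaussian noises.

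**Keywords:** Non-parametric regression; Dependent observations; Feedback; Guaranteed mean square accuracy; Minimax lower bound.

**Subject Classifications:** 62G08; 62C20; 62L12.

## 1. INTRODUCTION

We study estimation of the value $f(0)$ from observations $(Y_i,x_i)$ of the model
$$Y_i=f(x_i)+\delta_i,\qquad x_i\in\mathbb R^d,\quad i\ge1,\tag{1.1}$$
in which the regressors may depend on earlier noises.

For $d=1$, Politis and Vasiliev (2013) stop a Nadaraya–Watson estimator when its denominator reaches a given level, and obtain a non-asymptotic bound on its mean square error (MSE). Their bound involves the law of the regressors, above all a lower bound $c_x^0$ for their conditional densities. Such constants are rarely known for a dynamic system. The natural improvement would be a plan that needs none of them and stops as soon as the observed regressors are informative enough.

For non-random regressors this is possible. The minimax error is then of the order of a modulus of continuity $\omega_t$ determined by $x_1,\dots,x_t$, and a linear estimator attains this order (Donoho (1994)). Roll et al. (2005) compute estimators of this kind for system identification.

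Feedback changes the problem, as has been known for least squares since Lai and Wei (1982). In linear regression with $m\ge2$ parameters and $n$ observations, Khamaru et al. (2021) show that it can inflate the normalized MSE of every estimator by a factor of order $m\log n$. Lattimore (2023) gives a related lower bound for kernel regression in continuous time. For a particular bivariate reproducing kernel, Hu and Simchi-Levi (2026) prove that the minimax width of sequential confidence intervals grows as a power of $n$. These penalties increase without bound with $n$, so they do not identify what can be guaranteed when the duration is unrestricted. Delattre and Gaïffas (2011) give upper bounds for arbitrary predictable regressors and sub-Gaussian martingale noises, but their estimator does not exploit smoothness above one.

Our aim is to find the accuracy that can be guaranteed at the first time when $\omega_t\le\varepsilon$, however late that time comes. Outside the exceptional cases listed in the abstract, the answer is $\varepsilon^{1/\kappa}$. Thus the improvement described above is possible for $\beta\le1$ and impossible for every $\beta>1$. The number $\kappa$ need not be monotone in the smoothness: in high dimension it first grows with $\beta$ and then falls to 2 in integer steps.

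The integers arise as follows. If two regression functions fit the data, their difference $u$ may still have an arbitrarily large sum $\sum u^2(x_i)$, because feedback can keep the regressors close to the zero set of $u$. Near the origin this set has dimension at most $d-1$. We deduce that the local sum $\sum u^{2k}(x_i)$ is bounded when $k>1+(d-1)/(2\beta)$. For integer $k$ the function $u^k$ is as smooth as $u$, and the definition of $\omega_t$ then bounds $|u(0)|^k$.

Section 2 states the problem. Section 3 defines two sequential plans, and Section 4 gives the lower bound. Section 5 contains examples, including the feedback rule behind the lower bound. Section 6 concludes, and Section 7 contains the proofs.

## 2. PROBLEM SET-UP AND ASSUMPTIONS

Write $\beta=p+\gamma$ with an integer $p\ge0$ and $\gamma\in(0,1]$. Let $|x|$ be the maximum norm and $B_b=[-b,b]^d$. Positive constants $c,C,\varepsilon_0$, with or without indices, depend only on $d$ and $\beta$, except for those in Assumption (X). Put
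$$\|u\|=\max\Big\{\max_{|\alpha|\le p}|\partial^\alpha u(0)|,\ \max_{|\alpha|=p}\sup_{x\ne x'}\frac{|\partial^\alpha u(x)-\partial^\alpha u(x')|}{|x-x'|^\gamma}\Big\}.$$

**Assumption (f):** The function $f$ belongs to $\Sigma=\{u:\|u\|\le1\}$.

Let $\mathcal F_i^x=\sigma\{x_1,\dots,x_i\}$. Our noise condition is that of Politis and Vasiliev (2013), with a normalized summable envelope $\varphi$.

**Assumption (Δ):** For all $i,j\ge1$,
$$E(\delta_i\mid\mathcal F_i^x)=0,\qquad |E(\delta_i\delta_j\mid\mathcal F^x_{i\vee j})|\le\varphi(|i-j|),$$
where $\varphi(0)=1$ and $\Phi=1+2\sum_{k\ge1}\varphi(k)<\infty$.

Their condition on the regressors will be used only to strengthen the lower bound.

**Assumption (X):** The conditional densities of $x_i$ given $\mathcal F^x_{i-1}$ are at least $c_x^0>0$ at the origin. Their derivatives of orders $0,\dots,q$ at the origin are bounded by $C_x$, and those of order $q$ are $\gamma_x$-Hölder on $\mathbb R^d$ with constant $C_x$.

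Define
$$|u|_t^2=\sum_{i\le t}u^2(x_i),\qquad \omega_t=\sup\{u(0):u\in\Sigma,\ |u|_t\le1\},\qquad T_\varepsilon=\inf\{t:\omega_t\le\varepsilon\}.$$
The sequence $\omega_t$ is positive and non-increasing. By homogeneity, every $u$ satisfies
$$|u(0)|\le\omega_t\max\{\|u\|,|u|_t\}.\tag{2.1}$$

**Definition 2.1.** A plan $(\tau,\hat f)$ consists of a stopping time of the observations and an estimator computed at that time. It is *$\varepsilon$-timely* if $\tau\le T_\varepsilon$. The best guaranteed accuracy is
$$R(\varepsilon)=\inf\ \sup\ \big(E[(\hat f-f(0))^2\mathbf 1(\tau<\infty)]\big)^{1/2}.$$
The infimum is over $\varepsilon$-timely plans. The supremum is over all $f$ and all joint laws of regressors and noises satisfying (f) and (Δ).

The indicator is needed because arbitrary regressors may never approach the origin. Throughout,
$$D=\frac{d-1}{2\beta},\qquad k_*=2+\lfloor D\rfloor,\qquad \kappa=\min\{\beta\vee1,k_*\}.$$
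We fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $B_{1/2}$ and has support in the interior of $B_1$.

## 3. SEQUENTIAL PLANS WITH GUARANTEED ACCURACY

### 3.1. The Stopped Nadaraya–Watson Estimator

The first plan is that of Politis and Vasiliev (2013) with a rectangular kernel.

**Definition 3.1.** For $h=(2\|\psi\|\varepsilon)^{1/\beta}$ and $H=\lceil\varepsilon^{-2}\rceil$, let
$$\tau=\inf\Big\{t:\sum_{i\le t}\mathbf 1(x_i\in B_h)\ge H\Big\},\qquad f^*=\frac1H\sum_{i\le\tau}Y_i\mathbf 1(x_i\in B_h).$$

**Theorem 3.1.** *Under Assumptions (f) and (Δ), for $\varepsilon\le\varepsilon_0$, this plan is $\varepsilon$-timely and*
$$E[(f^*-f(0))^2\mathbf 1(\tau<\infty)]\le C\Phi\,\varepsilon^{2/(\beta\vee1)}.$$

### 3.2. A Weighted Least Squares Estimator

Let $\beta>1$, and let $T$ be a stopping time of $(\mathcal F_i^x)$. Consider all triples $(b,s,n)$ of integer powers of 2 with $s\le b\le1\le n$, and put $\ell=\log_2(2n/s)$. At most $\ell^2$ triples share a value of $\ell$.

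For each triple, partition $B_b$ into cubes $Q$ of side $2s$, called cells. For $x$ in the cell with centre $x_Q$, let $w(x)\in\mathbb R^m$ be the vector of all monomials $((x-x_Q)/s)^\alpha$, $|\alpha|\le p$. Write $w_i=w(x_i)$ and $\|a\|_{V^{-1}}^2=a^\top V^{-1}a$.

In each cell, start from $V=I$ and examine the observations $i\le T$ in order of arrival. Skip the first $n$ of them. Retain a later observation if
$$\log(1+\|w_i\|^2_{V^{-1}})>\frac mn\log(2+n),\tag{3.1}$$
and in that case add $w_iw_i^\top$ to $V$. Selection of this kind is familiar from Auer (2002).

Let $I_Q$ be the set of retained indices and $V_Q$ the final matrix. Let $\mathcal N$ be the number of cells containing more than $n$ observations. On $\{T<\infty\}$ define
$$Z(r)=\sum_{(b,s,n)}\frac1{\ell^6(1\vee\mathcal N)}\sum_Q\Big\|\sum_{i\in I_Q}w_ir_i\Big\|^2_{V_Q^{-1}},\qquad r\in\mathbb R^T.\tag{3.2}$$
This is a finite non-negative quadratic form, because
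$$\Big\|\sum_{i\in I_Q}w_ir_i\Big\|^2_{V_Q^{-1}}\le\sum_{i\in I_Q}r_i^2.\tag{3.3}$$
In the argument of $Z$, a function is identified with the vector of its values at $x_1,\dots,x_T$.

**Definition 3.2.** Fix a sequence that is dense in $\Sigma$ for locally uniform convergence. Let $\hat g$ be its first element with $Z(Y-\hat g)\le\inf_{g\in\Sigma}Z(Y-g)+1$, and put $\hat f_T=\hat g(0)$.

**Theorem 3.2.** *Let $\beta>1$ and let Assumptions (f) and (Δ) hold. For every stopping time $T$ of $(\mathcal F_i^x)$,*
$$E\big[\omega_T^{-2/k_*}(\hat f_T-f(0))^2\,\mathbf 1(T<\infty)\big]\le C\Phi .$$

The proofs of both theorems are in the Appendix.

**Remark 3.1.** Taking $T=T_\varepsilon$ gives an $\varepsilon$-timely plan with MSE at most $C\Phi\varepsilon^{2/k_*}$. Theorem 3.2 also covers a fixed sample size $N$ and the truncated time $T_\varepsilon\wedge N$, with a constant independent of $N$.

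## 4. LOWER BOUND FOR THE GUARANTEED ACCURACY

For $\beta>1$ put
$$k_0=\min\{p,\ 1\vee\lceil D\rceil\},\qquad \kappa_0=\min\{\beta,k_0+1\}>1.$$
Then $\kappa_0=\kappa$ unless $D\in\{1,\dots,p-1\}$.

**Theorem 4.1.** *Let $\beta>1$ and $\varepsilon\le\varepsilon_0$.*

*1) Let the noises be independent $N(0,1)$ variables. There are an integer $N$ and a non-random rule computing $x_i$ from $Y_1,\dots,Y_{i-1}$ such that every estimator based on $N$ observations, randomized or not, satisfies*
$$\sup_{f\in\Sigma}P\big(\omega_N\le\varepsilon/2,\ |\hat f-f(0)|\ge c\,\varepsilon^{1/\kappa_0}\big)\ge2/5.$$
*If $d\ge2$, then $N\le\varepsilon^{-C}$ and the regressors are chosen in only $2k_0+1$ stages.*

*2) Fix any $q\ge0$, $\gamma_x\in(0,1]$ and $C_x>0$. For the same noises there is a randomized feedback rule, satisfying (X) with these constants and some $c_x^0>0$ that depends on $\varepsilon$, under which every $\varepsilon$-timely plan satisfies*
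$$\sup_{f\in\Sigma}P\big(\tau<\infty,\ |\hat f-f(0)|\ge c\,\varepsilon^{1/\kappa_0}\big)\ge1/3.$$

*3) If $\beta$ is not an integer, then $R(\varepsilon)\ge c\,\varepsilon^{1/\kappa}$ for every $d$. Martingale difference noises with conditional variances at most 1 suffice.*

The proof is in the Appendix. All noises in this theorem satisfy (Δ) for every admissible $\varphi$.

For $\beta\le1$, take $x_i\equiv0$, Gaussian noises and $f\equiv\pm\varepsilon$. Then $T_\varepsilon=\lceil\varepsilon^{-2}\rceil$, and the two laws of the data have bounded Kullback–Leibler divergence. Hence $R(\varepsilon)\ge c\varepsilon$. Together with the three theorems, this gives the main result.

**Corollary 4.1.** *For all $d\ge1$, $\beta>0$ and $\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{1/\kappa}\le R(\varepsilon)\le C\sqrt\Phi\,\varepsilon^{1/\kappa},$$
*unless $\beta$ is an integer and $D\in\{1,\dots,\beta-2\}$. In those cases the upper bound holds, and $R(\varepsilon)\ge c\,\varepsilon^{1/(\kappa-1)}$.*

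**Remark 4.1.** Outside the exceptional cases, the stopped Nadaraya–Watson plan has optimal order among all timely plans whenever $\beta\le k_*$. In particular this is so for $\beta\le2$ in every dimension. By the second assertion, the loss for $\beta>1$ appears as soon as the single constant $c_x^0$ in (X) is left unrestricted.

## 5. EXAMPLES

### 5.1. Models and Values of the Exponent

Theorems 3.1 and 3.2 apply to a stationary stable autoregressive noise of unit variance that is independent of the regressors. They also apply to the autoregression $Y_i=f(Y_{i-1},\dots,Y_{i-d})+\delta_i$ with independent centred innovations of unit variance. No ergodicity is needed, since the bounds concern the event that the plan stops.

For $d\le5$ we have $\kappa=\min\{\beta\vee1,2\}$. So in the scalar model with $\beta\ge2$, a rule that stops when $\omega_t$ crosses a threshold needs a threshold of order $a^2$ to guarantee accuracy $a$. For $d=19$ the values are as follows.

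| $\beta$ | $(0,1]$ | $[1,4]$ | $[4,\,4.5]$ | $(4.5,\,9)$ | $(9,\infty)$ |
|---|---|---|---|---|---|
| $\kappa$ | $1$ | $\beta$ | $4$ | $3$ | $2$ |

Here $\beta=9$ is the only exceptional value. There are no exceptional values for $d\le6$.

### 5.2. A Least Favourable Feedback Rule

The rule samples where two hypotheses predict the same response. This principle appears as the uninformative price of Harrison et al. (2012), and related feedback constructions underlie the lower bounds cited in Section 1. We use two copies of each sampling site, which makes the two Gaussian laws agree exactly.

Write $x=(y,z)$ with $y\in\mathbb R$, and let $e=(3,0,\dots,0)$. For $d\ge2$, let $z_1,\dots,z_M$ be the centres of disjoint cubes of side $2s$ in $[-b,b]^{d-1}$, with $M\asymp(b/s)^{d-1}$, and put
$$g_\theta(z)=\sum_{j=1}^M\theta_j\,\psi\big(0,(z-z_j)/s\big).$$
For $d=1$, put $M=1$ and $g_\theta=\theta_1$. With $F_\theta=\psi(x)g_\theta(z)$ and $F=c_0\psi(x)(\rho-y)$, define
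$$\begin{aligned}f_\theta^+(x)&=F_\theta(x)+F_\theta(x-e)+F(x)+F(x-e),\\ f_\theta^-(x)&=F_\theta(x)-F_\theta(x-e).\end{aligned}\tag{5.1}$$

The rule has stages $r=1,\dots,r_*$ and treats all $j$ in parallel, so we omit that index. Put $\sigma_r=(-1)^{r-1}$, $n_r=2^{r-1}n$ and $m_0^\pm=0$. At stage $r$ compute
$$y_r=\rho+(m^+_{r-1}-\sigma_rm^-_{r-1})/c_0,\tag{5.2}$$
and clip it to $[-1/2,1/2]$. Take $n_r$ observations at $(y_r,z_j)$ if $r$ is odd, and at $(y_r,z_j)+e$ if $r$ is even. Let $\xi_r$ be their average minus $\sigma_rm_{r-1}^-$, and set
$$m_r^+=m_{r-1}^++\xi_r/2,\qquad m_r^-=m^-_{r-1}+\sigma_r\xi_r/2.\tag{5.3}$$
The parameters are chosen in Section 7.3.

## 6. CONCLUSION

Under Assumption (Δ), an accuracy guarantee exists that involves neither the law of the regressors nor the duration of observations. For $\beta>1$ it is necessarily weaker, by a power, than the guarantee for the same regressors fixed in advance. The power is determined here for all non-integer $\beta$, and for integer $\beta$ outside finitely many dimensions. In the remaining cases, the first of which is $\beta=3$, $d=7$, we do not know the exact order.

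## 7. APPENDIX

### 7.1. Proof of Theorem 3.1

For small $\varepsilon$ we have $h\le1$, so $u=\psi(\cdot/h)$ satisfies $\|u\|\le\|\psi\|h^{-\beta}=1/(2\varepsilon)$. If $\omega_t\le\varepsilon$, then (2.1) forces $|u|_t^2\ge\varepsilon^{-2}$. Hence at least $H$ of the first $t$ regressors lie in $B_h$, and $\tau\le T_\varepsilon$.

On $B_h$ we have $|f(x)-f(0)|\le Ch^{\beta\wedge1}\le C\varepsilon^{1/(\beta\vee1)}$. The variables $a_i=\mathbf 1(x_i\in B_h,\ i\le\tau)$ are $\mathcal F_i^x$-measurable, so
$$E\Big(\sum_{i\le t}a_i\delta_i\Big)^2\le\sum_{i,j\le t}\varphi(|i-j|)\,Ea_ia_j\le\Phi H .$$
Fatou's lemma, as $t\to\infty$, completes the proof.

### 7.2. Proof of Theorem 3.2

We first record two properties of the selection (3.1). After $j$ retained observations, $\operatorname{tr}V\le m(1+j)$ and so $\det V\le(1+j)^m$. Each retained observation increases $\log\det V$ by the left side of (3.1). Therefore $n+1$ observations cannot be retained, and
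$$|I_Q|\le n,\qquad \log\det V_Q\le C\ell.\tag{7.1}$$
Also $\|w_i\|^2_{V^{-1}}\le m$ at all times, and $V$ increases. So an observation in $Q$ that is neither skipped nor retained satisfies
$$\|w_i\|^2_{V_Q^{-1}}\le C\ell/n.\tag{7.2}$$

The first lemma adapts the recursion of Lai and Wei (1982) to Assumption (Δ).

**Lemma 7.1.** $E[Z(\delta)\mathbf 1(T<\infty)]\le C\Phi$.

*Proof.* Fix a triple, and combine its cells into one vector space with one block per cell. Let $W_i$ equal $w_i$ in the appropriate block if $i\le T$ is retained, and let $W_i=0$ otherwise. Put
$$V_t=I+\sum_{i\le t}W_iW_i^\top,\qquad S_t=\Big\|\sum_{i\le t}W_i\delta_i\Big\|^2_{V_t^{-1}},\qquad \lambda_i=\|W_i\|^2_{V_i^{-1}}.$$
Let $a_t=1/(1\vee\mathcal N_t)$, where $\mathcal N_t$ counts the cells with more than $n$ observations by time $t\wedge T$. The variables $W_t,V_t,a_t$ are $\mathcal F_t^x$-measurable, and both $a_t$ and $V_t^{-1}$ are non-increasing. Hence
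$$a_tS_t\le a_{t-1}S_{t-1}+a_t\lambda_t\delta_t^2+2a_t\sum_{i<t}W_t^\top V_t^{-1}W_i\,\delta_i\delta_t .$$
For $i<t$ we have $2a_t|W_t^\top V_t^{-1}W_i|\le a_t\lambda_t+a_i\lambda_i$. Conditioning each increment on $\mathcal F_t^x$ and summing gives
$$E\,a_tS_t\le\Phi\,E\sum_{i\le t}a_i\lambda_i.$$

Each $\lambda_i$ is at most the corresponding increment of $\log\det V$. By (7.1), the $\lambda_i$ belonging to one cell sum to at most $C\ell$. In the $j$-th cell to exceed $n$ observations, every retained index has $a_i\le1/j$. There are at most $s^{-d}$ cells, so $\sum a_i\lambda_i\le C\ell^2$.

By Fatou's lemma the triple contributes at most $C\Phi\ell^{-4}$ to the expectation. These bounds are summable over the triples. ∎

For $u\in\Sigma$ put
$$\mu(b)=\max_{|\alpha|\le p}b^{|\alpha|-\beta}|\partial^\alpha u(0)|.$$
The next lemma is a covering version of the principle, due to Yomdin (1984), that a nearly polynomial function has a zero set resembling that of a polynomial.

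**Lemma 7.2.** *There is $\mu_0=\mu_0(d,\beta)>1$ with the following property. If $u\in\Sigma$ and $\mu_0\le\mu(b)\le2^\beta\mu_0$, then for every $\lambda\ge1$ at most $C\lambda(b/s)^{d-1}$ cells of side $2s$ in $B_b$ meet the set $\{|u|\le(\lambda s)^\beta\}$.*

*Proof.* It suffices to treat $\lambda=1$. Indeed, round $\lambda$ up to a power of 2. If $\lambda s\le b$, apply the case $\lambda=1$ to cells of side $2\lambda s$. Otherwise the claimed bound exceeds the number of all cells.

Pass to $v(x)=b^{-\beta}u(bx)$ on $B_1$, and write $s$ for $s/b$. Let $J(x)=\max_{|\alpha|\le p}|\partial^\alpha v(x)|$. Taylor's formula gives $\mu(b)=J(0)\le C(J(x)+1)$ on $B_1$, with $C$ independent of $\mu_0$. Fix $\mu_0$ so that $J\ge1$ on $B_1$. All derivatives of $v$ of order at most $p$ are then bounded and $\gamma$-Hölder on $B_2$, with constant $C$.

*Step 1.* We claim that, for $t>0$,
$$\operatorname{vol}\{x\in B_1:|v(x)|<t|\nabla v(x)|\}\le Ct.\tag{7.3}$$
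It is enough to prove this within a Euclidean ball $U$ of small fixed radius centred at an arbitrary $x_0\in B_1$. If $|v(x_0)|\ge1$, the set does not meet $U$ for small $t$, and the claim follows.

Otherwise some derivative of an order $j\in\{1,\dots,p\}$ has modulus at least 1 at $x_0$. A non-zero homogeneous polynomial vanishes at no vector of almost every orthonormal basis. By compactness, there is therefore an orthonormal basis whose $d$ directional derivatives of order $j$ all have modulus at least $c$ at $x_0$. By Hölder continuity these moduli lie between $c/2$ and $C$ on $U$.

Let $g$ be the restriction of $v$ to a chord of $U$ parallel to a basis vector. By Rolle's theorem, $g,g',\dots,g^{(j-1)}$ have at most $j^2$ zeros in total. Let $y$ be at distance more than $r$ from these zeros and from the ends of the chord.

Suppose that $a\le|g^{(i+1)}|\le Ka$ on $[y-2h,y+2h]$, where $i<j$ and $2h\le r$. Since $g^{(i)}$ has no zero there, $|g^{(i)}|\ge ah$ on $[y-h,y+h]$. Its oscillation on this smaller interval is at most $2Kah$, so the ratio of its maximum to its minimum is at most $1+2K$.

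Apply this for $i=j-1,\dots,0$, starting from $2h=r$ and halving $h$ each time. The last application gives $|g(y)|\ge cr|g'(y)|$. Hence $\{|g|<t|g'|\}$ has length at most $Ct$ on each chord. Fubini's theorem in the $d$ directions proves (7.3).

*Step 2.* We may assume that $s$ is smaller than a fixed constant. Let a cell $Q$ contain a point $x$ with $|v(x)|\le s^\beta<1$. Since $J(x)\ge1$,
$$a=\max_{1\le|\alpha|\le p}s^{|\alpha|}|\partial^\alpha v(x)|\ge s^p,$$
and Taylor's formula gives $|v|\le Ca$ on $Q$.

Let $P$ be the Taylor polynomial of degree $p$ at $x$. By equivalence of norms on polynomials, $\max_Q s|\nabla P|\ge ca$ and $\max_Qs^2|\nabla^2P|\le Ca$. So $s|\nabla P|\ge ca/2$ on a subcube of volume at least $c's^d$. Moreover $s|\nabla(v-P)|\le Cs^\beta\le Cs^\gamma a$ on $Q$. For small $s$ it follows that $|v|<Cs|\nabla v|$ on the subcube. By (7.3) there are at most $Cs^{1-d}$ such cells. ∎

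**Lemma 7.3.** *Let $u$ and $b$ be as in Lemma 7.2, let $T<\infty$, and suppose $Z(u)\le\zeta$ with $\zeta\ge1$. Then*
$$\sum_{i\le T}u^{2k_*}(x_i)\mathbf 1(x_i\in B_b)\le C\zeta^2.$$

*Proof.* Fix $s=2^{-l}\le b$, and consider a triple $(b,s,n)$ with $n\ge s^{-2\beta}$. Put $U_Q=\sum_{i\in I_Q}w_iu(x_i)$. By (3.2),
$$\sum_Q\|U_Q\|^2_{V_Q^{-1}}\le\zeta\ell^6\mathcal N.\tag{7.4}$$

On a cell $Q$, Taylor's formula gives $u=\vartheta^\top w+r$ with $|\vartheta|\le C$ and $|r|\le Cs^\beta$. Thus
$$\vartheta=V_Q^{-1}\Big(U_Q+\vartheta-\sum_{i\in I_Q}w_ir(x_i)\Big).$$
By (3.3), (7.1) and (7.2), every observation in $Q$ that is neither skipped nor retained satisfies
$$|u(x_i)|\le C_1\sqrt\ell\,\big(n^{-1/2}\|U_Q\|_{V_Q^{-1}}+s^\beta\big).\tag{7.5}$$

Put
$$L=C_2\big(l+\log_2(2\zeta)\big),\qquad A_l=2C_1\sqrt L\,s^\beta,$$
and let $n_0$ be the least power of 2 not below $\zeta L^6s^{-2\beta}$. Choose $C_2\ge1$ so large that $\ell\le L$ whenever $n=2^jn_0$ and $0\le j\le dl+1$.

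The numbers $A_l$ tend to zero, $A_{l-1}\le2^\beta A_l$, and $|u|\le Cb^\beta$ on $B_b$. Hence every $x_i\in B_b$ with $u(x_i)\ne0$ satisfies
$$A_l<|u(x_i)|\le C_3A_l\tag{7.6}$$
for some $l$ with $2^{-l}\le b$. By Lemma 7.2, at most $M=CLs^{1-d}$ cells meet $\{|u|\le C_3A_l\}$. We take $C\ge1$ here.

Let $\nu_j$ be the number of cells that have more than $2^jn_0$ observations with $|u(x_i)|>A_l$. For $n=2^jn_0$ we have $\mathcal N\le\nu_j+M$, since $|u|>A_l$ throughout all but $M$ cells.

Let $j\le dl+1$. A cell counted by $\nu_{j+1}$ contains an observation with $|u(x_i)|>A_l$ that is neither skipped nor retained. By (7.5), this cell has $\|U_Q\|^2_{V_Q^{-1}}>ns^{2\beta}$. Now (7.4) yields
$$\nu_{j+1}\le2^{-j}\mathcal N\le2^{-j}\min\{\nu_j+M,\ 2^{dl}\}.\tag{7.7}$$
In particular $\nu_j=0$ for $j\ge dl+2$. Since $\nu_0,\nu_1\le2^lM$, induction gives
$$\nu_j\le\big(2^{\,l-j(j-1)/2}+1\big)M.$$
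For $j\ge j_1=1+\lceil\sqrt{2l}\rceil$ we obtain $\nu_j\le2M$, and then $\nu_{j+1}\le3\cdot2^{-j}M$ by (7.7).

The observations satisfying (7.6) lie in at most $M$ cells. Their number is therefore at most
$$2^{j_1+1}n_0M+\sum_{j>j_1}2^jn_0\nu_j\le C\,2^{\sqrt{2l}}\,n_0M\le C\zeta L^7\,2^{\sqrt{2l}}\,s^{1-d-2\beta}.$$
Multiplying by $(C_3A_l)^{2k_*}$ and summing over $l$ bounds the sum in the lemma by
$$C\zeta\,(\log_2 2\zeta)^{7+k_*}\sum_{l\ge0}(l+1)^{7+k_*}\,2^{\sqrt{2l}}\,2^{-2\beta(k_*-1-D)l}.$$
The series converges because $k_*>1+D$. ∎

To finish the proof of the theorem, put $u=(f-\hat g)/2\in\Sigma$ and $\zeta=1+Z(\delta)$. Both $Z(Y-f)$ and $Z(Y-\hat g)$ are at most $\zeta$, and $\sqrt Z$ is a seminorm. Hence $Z(u)\le\zeta$.

Suppose $u(0)\ne0$. Then $\mu(b)\to\infty$ as $b\to0$, while $\mu(1)\le1$ and $\mu(b/2)\le2^\beta\mu(b)$. So some power of two $b<1$ satisfies the condition of Lemma 7.2.

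The function $v=b^{-\beta}u(b\,\cdot)$ has bounded Hölder norm on $B_1$, and so does its integer power $v^{k_*}$. Consequently
$$g=u^{k_*}\psi(\cdot/b)=b^{k_*\beta}(v^{k_*}\psi)(\cdot/b)$$
satisfies $\|g\|\le C$. Lemma 7.3 gives $|g|_T\le C\zeta$, and (2.1) gives $|u(0)|^{k_*}\le C\zeta\,\omega_T$. As $k_*\ge2$,
$$\omega_T^{-2/k_*}(\hat f_T-f(0))^2\le C\zeta .$$
Theorem 3.2 now follows from Lemma 7.1.

### 7.3. Proof of Theorem 4.1

For an integer $1\le k\le p$, put
$$b=\varepsilon^{2/\gamma},\qquad \rho=c_1\varepsilon^{1/\min(\beta,k+1)}.$$
We use the following property of the regressors $x_1,\dots,x_t$.

**(P)** For every $u\in\Sigma$ with $|u|_t\le1$ and every $j=0,\dots,k$, there is a point within distance $b$ of $(\rho,0)$ at which $|\partial_y^ju|\le C\varepsilon^2$.

If (P) holds, Hölder continuity gives $|\partial_y^ju(\rho,0)|\le C\varepsilon^2$ for $j\le k$. Taylor's formula at $(\rho,0)$ then gives $|u(0)|\le C\varepsilon^2+C\rho^{\min(\beta,k+1)}$. So, for small $c_1$ and $\varepsilon_0$, property (P) implies $\omega_t\le\varepsilon/2$.

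**First assertion.** Take $k=k_0$ and the rule of Section 5.2. Let the $\theta_j$ be independent $N(0,1/n)$ variables.

Consider first two ideal experiments without clipping. At stage $r$ the mean response is $\theta_j+c_0(\rho-y_r)$ in the experiment "$+$", and $\sigma_r\theta_j$ in the experiment "$-$". These are the values of $f_\theta^\pm$ whenever $|y_r|\le1/2$. By (5.2), the centred responses $Y_i-\sigma_rm^-_{r-1}$ equal, respectively,
$$\theta_j-m^+_{r-1}+\delta_i\qquad\text{and}\qquad\sigma_r(\theta_j-m^-_{r-1})+\delta_i .$$

By induction and (5.3), the posterior law of $\theta_j$ before stage $r$ is $N(m^\pm_{r-1},1/n_r)$ in the respective experiment. So in both experiments the centred responses of the stage are independent of the past and have law $N(0,I+n_r^{-1}\mathbf 1\mathbf 1^\top)$. The two experiments thus give the same law $P_*$ to the responses. Under $P_*$ the variables $\xi_r$ are $N(0,2/n_r)$ and are independent over stages and sites. Also
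$$|y_r-\rho|\le c_0^{-1}\sum_{r'}|\xi_{r'}|,\qquad y_{r+2}-y_r=\xi_{r+1}/c_0\quad\text{for odd }r.\tag{7.8}$$

*Case $d\ge2$.* Take $r_*=2k+1$, $s=\varepsilon^a$ and $n=\lceil\varepsilon^{-2}s^{-2\beta}\rceil$, and write $A=n^{-1/2}$. Since $k-1<D$, a sufficiently large constant $a>2/\gamma$ ensures
$$A^{1-k}M^{-1/2}\le C\varepsilon^{1-k}b^{-(d-1)/2}s^{\beta(D-k+1)}\le\varepsilon^2.\tag{7.9}$$
The total number $N$ of observations is at most $\varepsilon^{-C}$.

Call a site *spread* if $\xi_r\ge A$ for all even $r\le2k$. This has a fixed positive probability. With probability tending to one as $\varepsilon\to0$, at least $cM$ sites are spread, all $|y_r-\rho|\le b$, and all $|\theta_j|\le c_0s^\beta$. The last two statements follow from Gaussian tail bounds, as $M$ is polynomial in $1/\varepsilon$.

On this event, let $u\in\Sigma$ and $|u|_N\le1$. Some spread site contributes at most $C/M$ to $|u|_N^2$. Its points $y_1<y_3<\dots<y_{2k+1}$ are separated by at least $A/c_0$, and each is observed at least $n$ times. Hence $|u|\le CAM^{-1/2}$ at these points. The mean value theorem for divided differences and (7.9) give (P).

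*Case $d=1$.* Here $k=1$. Take $n=\lceil b^{-4}\rceil$. Choose $r_*$ so large that, with probability at least $1-\varepsilon$, some odd $r\le r_*-2$ has $|\xi_{r+1}|\ge\varepsilon^{-2}n_r^{-1/2}$. Since $E\sum_r|\xi_r|\le Cn^{-1/2}$, we also have $|\theta_1|\le c_0b$ and all $|y_r-\rho|\le b$ with probability tending to one.

If $|u|_N\le1$, then $|u(y_r)|$ and $|u(y_{r+2})|$ are at most $n_r^{-1/2}\le\varepsilon^2$. By (7.8), $|u'|\le2c_0\varepsilon^2$ somewhere between these points. So (P) holds.

In both cases, fix $c_0$ so small that the stated bounds on $\theta$ imply $f_\theta^\pm\in\Sigma$. This is possible because the bumps in $g_\theta$ have disjoint supports. For small $\varepsilon$ the same bounds give
$$f_\theta^+(0)\ge3c_0\rho/4,\qquad f_\theta^-(0)\le c_0\rho/4.$$
On the events just described no clipping occurs, so the actual and ideal responses coincide when generated from the same $\theta$ and $\delta$.

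One of the events $\{\hat f\le c_0\rho/2\}$ and $\{\hat f>c_0\rho/2\}$ has $P_*$-probability at least $1/2$. Choose the sign "$+$" in the first case and "$-$" in the second. With probability at least $1/2-o(1)$, we then have $f_\theta^\pm\in\Sigma$, $\omega_N\le\varepsilon/2$ and an error of at least $c_0\rho/4$. Fixing a suitable $\theta$ proves the assertion.

**Second assertion.** All points prescribed by the rule lie in $B_4$, and the functions (5.1) vanish outside $B_4$. Mark each time independently with probability $\pi$.

At a marked time put $x_i=\tilde x_i+\eta G_i$. Here the $G_i$ are independent standard Gaussian vectors, and $\tilde x_i$ is the next point prescribed by the rule from the marked responses. After $N$ marked times put $\tilde x_i=0$. At an unmarked time draw $x_i$ from a fixed smooth density that vanishes on $B_4$ and is flat enough to satisfy the upper bounds in (X) with $C_x/2$.

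For each $\eta>0$, a sufficiently small $\pi$ makes the conditional densities given the whole past satisfy (X) with some $c_x^0>0$. The same then holds given $\mathcal F_{i-1}^x$, by averaging. For the functions (5.1), the marks and the unmarked observations amount to external randomization.

Compare the joint law of the first $N$ marked pairs $(G_i,Y_i)$ with its law for $\eta=0$. The Kullback–Leibler divergence is at most $CN\eta^2$, uniformly over $f\in\Sigma$. Moreover, with probability tending to one as $\eta\to0$, replacing the points $\tilde x_i$ by $x_i$ changes the norm $|u|_N$ of the marked sample by at most 1, for all $u\in\Sigma$. By (2.1), a modulus of at most $\varepsilon/2$ for the prescribed points then gives a modulus of at most $\varepsilon$ for the actual ones.

On that event a timely plan has stopped by the $N$-th marked time. Choose $\eta$ small, and then $\pi$. The first assertion and Pinsker's inequality give the claim.

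**Third assertion.** By the first assertion, it remains to treat $\gamma<1$ and $D\in\{1,\dots,p-1\}$. Take $k=D+1$, so that $\min(\beta,k+1)=\kappa$.

Use all dyadic subcubes $Q$ of $[-b,b]^{d-1}$ of generations $0,\dots,J$. Denote their centres by $z_Q$ and their half-sides by $s_Q$. Let $A_Q=c_0s_Q^\beta$, and let $\theta_Q=\pm A_Q/2$ with independent fair signs. Put
$$g_\theta(z)=\sum_Q\theta_Q\,\psi\big(0,(z-z_Q)/s_Q\big),\qquad f_\theta(x)=\psi(x)\{c_0(\rho-y)+g_\theta(z)\}.$$
For the generation with half-side $s$, derivatives of order $p$ have increments at most $Cc_0\min\{s^\gamma,s^{\gamma-1}|z-z'|\}$. Because $\gamma<1$, these bounds sum to at most $Cc_0|z-z'|^\gamma$. Hence $f_\theta\in\Sigma$ for small $c_0$, uniformly in $J$. Finer bumps vanish at $z_Q$, so $g_\theta(z_Q)=G_Q+\theta_Q$, where $G_Q$ involves only coarser cubes.

Visit the cubes from coarse to fine. At $Q$ write $A=A_Q$, and let $\bar\theta$ be the posterior mean of $\theta_Q$ given the responses so far obtained there. Take
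$$x_i=\big(\rho+(G_Q+\bar\theta)/c_0,\ z_Q\big).$$
This point is within $b$ of $(\rho,0)$, and $f_\theta(x_i)=\theta_Q-\bar\theta\in[-A,A]$. Let
$$Y_i=\pm1/A\quad\text{with probabilities}\quad \tfrac12A^2\big(1\pm f_\theta(x_i)/A\big),$$
and let $Y_i=0$ otherwise. Leave $Q$ after $k+1$ non-zero responses. After the last cube put $x_i=e$ and $Y_i=0$.

Given $\theta$, the past and $x_i$, the response has mean $f_\theta(x_i)$ and second moment at most 1. So the model is admissible for each $\theta$.

Now average over $\theta$. The data from earlier cubes and $G_Q$ are independent of $\theta_Q$. Thus, given the observed past and $x_i$, each value $\pm1/A$ has probability $A^2/2$. The averaged law of the data is therefore itself an admissible model for $f\equiv0$, with $\delta_i=Y_i$.

A zero response leaves $\bar\theta$ unchanged. Successive positive responses move $\bar\theta/A$ along a fixed strictly increasing sequence. Call $Q$ *spread* if its first $k$ non-zero responses are positive and each of its $k+1$ waiting times is at least $A^{-2}$. These events are independent and have probabilities at least $c$. Since $(2k-2)\beta=d-1$,
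$$\sum_QA_Q^{2k-2}=c_0^{2k-2}(J+1)b^{d-1}.$$
By Chebyshev's inequality, for large $J$ the same sum over the spread cubes exceeds $\varepsilon^{-4}$ with probability at least $0.9$.

On this event, let $t$ be the time at which the last cube is left, and let $u\in\Sigma$ with $|u|_t\le1$. Some spread cube contributes at most $\varepsilon^4A_Q^{2k-2}$ to $|u|_t^2$. Then $|u|\le\varepsilon^2A_Q^k$ at its $k+1$ sampling points, which are separated by at least $cA_Q$. Divided differences give (P), so $T_\varepsilon<\infty$.

Finally, $f_\theta(0)\ge3c_0\rho/4$ for every $\theta$, while the averaged law of the data is also a law under $f\equiv0$. Considering the events $\{\hat f\le c_0\rho/2\}$ and $\{\hat f>c_0\rho/2\}$ as before gives $R(\varepsilon)\ge c\rho$. This completes the proof of Theorem 4.1.
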